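# LEAST FAVORABLE PRIORS FOR A NORMAL MEAN IN AN INTERVAL OR A BALL BIFURCATE ONLY AT THE CENTRE

Claude

*Autonomous unpublished manuscript*

A normal mean, known to lie in a ball of radius $m$ in $\mathbb R^p$, is estimated under squared error loss. For every $p\ge1$ and $m>0$ we characterize the least favorable prior, and so the exact minimax estimator, by a finite nonsingular system of equations and one inequality at the centre. As $m$ varies, the number of support points on a diameter changes by one at a time, at isolated values of $m$. Each change is the birth or splitting of an atom at the centre, or the reverse of one of these events; we do not exclude the reverse events. The main tool is an oscillation theorem for the risk function of a Bayes estimator. The case $p=1$ also covers cubes of finite or infinite dimension under a weighted quadratic loss with summable weights.

## 1. Introduction

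Let $X$ be $N_p(\theta,I)$ with $|\theta|\le m$, and let $R(\delta,\theta)=E_\theta|\delta(X)-\theta|^2$. The minimax risk is
$$\rho_p(m)=\inf_\delta\sup_{|\theta|\le m}R(\delta,\theta).$$
The minimax estimator is the Bayes estimator for a unique least favorable prior $G_m$. This prior is spherically symmetric and is carried by finitely many spheres, one of which may reduce to the origin; see Ghosh [8] and the survey [13]. We call the points where the support meets the first coordinate axis the *nodes* of the prior. When $p=1$ they are its atoms.

Since $G_m$ is hard to find, Levit [11] and Bickel [3] let $m\to\infty$ and constructed second order minimax estimators. Subanar [19] did the same for weighted quadratic losses on balls and cubes. Here we return to the exact problem which those estimators approximate.

Exact results have mainly concerned small $m$. Casella & Strawderman [4] treated priors with two and three atoms when $p=1$. Berry [2] and Marchand & Perron [12] treated small balls. For larger $m$ the prior has been computed numerically [5, 9, 10, 15], and Barletta & Dytso [1] recently gave lower bounds for the number of atoms and spheres.

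The computations for $p=1$ show a simple pattern. As $m$ grows, an atom appears at the centre, then it splits in two, then another appears, and so on. Nothing is seen to appear or split elsewhere. Sharma & Shamai [17] studied the same conjectured pattern in the amplitude constrained Gaussian channel. We know of no proof for the normal mean problem that covers an arbitrary number of nodes.

Our main results hold for all $p$ and $m$. Suppose that a symmetric prior has $n$ nodes, including $\pm m$. The requirement that its risk be constant on the nodes and stationary at the interior ones gives $n-2$ equations in $n-2$ unknowns. We prove that a solution is least favorable if and only if one inequality holds at $\theta=0$, and that the equations are then nonsingular. We also prove that nodes can be created or destroyed only at the centre, one at a time, and at isolated values of $m$. Between these values the minimax estimator depends analytically on $m$, and every $n\ge2$ occurs. We do not prove that the number of nodes is monotone in $m$.

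All of this follows from Theorem 2.7: for a symmetric prior with $n$ nodes, the risk of the Bayes estimator takes any value in $(0,p)$ at most $2n$ times on a line through the origin. Zeros of such optimality conditions have been counted before by variation diminishing arguments, for example in [4] and [6]. The difficulty here is that the risk depends nonlinearly on the marginal density and its derivatives. We overcome it by running the heat equation *backwards* from the squares of solutions of $\Delta u+\gamma u=0$, the equation that governs the second order theory in [3, 11, 19]. Comparison with a tangent family of exact solutions is an idea from geometric Sturmian theory (Galaktionov [7]), and we also use Matano's lap number principle [14].

Section 2 proves the oscillation theorem. Section 3 applies it to the ball under squared error loss and to the cube under a weighted quadratic loss. Unequal weights on the ball and nondiagonal losses on the cube are not treated.

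## 2. The risk function of a Bayes estimator

Let $G$ be a spherically symmetric prior with $n$ nodes. If $p=1$, symmetry is not needed in this section. Let $\delta_G$ be the Bayes estimator and put $R_G(a)=R(\delta_G,ae_1)$ for $a\in\mathbb R$. Fix $c\in(0,p)$ and set $\omega=\sqrt{p-c}$.

Let $\mathcal I=\mathbb R$ if $p=1$, and $\mathcal I=(0,\infty)$ if $p\ge2$. A prime denotes differentiation in $x\in\mathcal I$, and $\Delta h=h''+(p-1)h'/x$. For $0<t\le1$ let $f(x,t)$ be the density of $G*N_p(0,tI)$ at $xe_1$. It solves the heat equation
$$h_t=\tfrac12\Delta h. \tag{2.1}$$
By Stein's identity [18],
$$R(\delta_G,\theta)-c=E_\theta W,\qquad W=\frac{2f\Delta f-f'^2+\omega^2f^2}{f^2}\bigg|_{t=1}, \tag{2.2}$$
where $W$ is evaluated at $X$ if $p=1$ and at $|X|$ otherwise.

Let $d^2$ be the posterior mean of $|\theta-xe_1|^2$, given the observation $xe_1$ with noise variance $t$. Then
$$\frac{|f'|}{f}\le\frac dt,\qquad \frac{\Delta f}{f}=\frac{d^2}{t^2}-\frac pt,\qquad d\ge\operatorname{dist}(xe_1,\operatorname{supp}G). \tag{2.3}$$
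Thus $W$ is $O(1+x^2)$ and positive for large $|x|$. It is also analytic on $\mathbb R$. Our aim is to count its changes of sign.

**Preliminary lemmas.** We first construct the solutions of (2.1) with which $f$ will be compared. The facts used about Bessel functions are in [20].

LEMMA 2.1. *There are independent real solutions $u_1,u_2$ of*
$$\Delta u+\tfrac14\omega^2u=0 \tag{2.4}$$
*and smooth solutions $h_{11},h_{12},h_{22}$ of (2.1) on $\mathcal I\times[0,1]$, with $h_{ij}(\cdot,1)=u_iu_j$, whose span $\mathcal H$ has the following properties.*

1. *There are linear coordinates $(A,Z)\in\mathbb R\times\mathbb C$ on $\mathcal H$ such that, for $0\le j\le3$,*
$$|x|^{p-1}\partial_x^jh=\partial_x^j\big[A+e^{(1-t)\omega^2/2}\operatorname{Re}(Ze^{i\omega x})\big]+o(1)\quad\text{as }|x|\to\infty,$$
*uniformly in $t$. The element $h_0$ with coordinates $(1,0)$ is positive everywhere.*

2. *If $p\ge2$, $h\in\mathcal H$, $B=\Delta h$ and $s=1-t$, then*
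$$s\Delta B-xB'-(2p-2-s\omega^2)B=\omega^2\big(xh'+(p-1)h\big). \tag{2.5}$$

3. *If $p\ge2$, then $h_{11}$ extends to a smooth even function of $x$, and $h_{11}>0\ge h_{11}'$ on $[0,x_0]\times[0,1]$ for some $x_0>0$. As $x\to0$, $x^{p-1}h_{12}'$ stays between two positive constants and $x^{p-1}h_{22}'$ stays bounded, uniformly for $t\le t_1$, for each $t_1<1$.*

PROOF. For $p=1$ take $u_1=\cos(\omega x/2)$ and $u_2=\sin(\omega x/2)$, and let $\mathcal H$ consist of the functions in square brackets.

For $p\ge2$ put $\nu=p/2-1$ and $k(z)=z^{-\nu}K_\nu(z)$, so that $\Delta k(\eta x)=\eta^2k(\eta x)$. With $\eta_0=0$ and $\eta_1=-i\omega$, define
$$F_l(x,t)=\int_{\eta_l}^{\eta_l+\infty}k(\eta x)\,\eta^{p-2}(\eta^2+\omega^2)^{(p-3)/2}e^{-s\eta^2/2}\,d\eta,\qquad l=0,1.$$
The paths are horizontal and the powers have their principal values. The endpoint singularities are integrable and $k$ decays exponentially. Hence the $F_l$ are smooth on $\mathcal I\times[0,1]$ and solve (2.1). Let $\mathcal H$ be the real span of $F_0$, $\operatorname{Re}F_1$ and $\operatorname{Im}F_1$.

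Differentiate under the integral and substitute $\eta=\eta_l+\tau/x$. For $l=1$ use $K_\nu(z)\sim(\pi/2z)^{1/2}e^{-z}$, which holds with its derivatives in $|\arg z|\le\pi/2$. Dominated convergence gives
$$x^{p-1}e^{\eta_lx}\,\partial_x^jF_l\longrightarrow c_l(-\eta_l)^je^{-s\eta_l^2/2}$$
uniformly in $s$, with $c_0>0$, $c_1\ne0$ and $0^0=1$. Since $F_0>0$, this proves property 1.

The function $k(\eta x)\eta^{p-1}(\eta^2+\omega^2)^{(p-1)/2}e^{-s\eta^2/2}$ vanishes at both ends of each path. Integrate its derivative in $\eta$, using $\eta\,\partial_\eta k(\eta x)=x\,\partial_xk(\eta x)$. With $H=\Delta h+\omega^2h$ the result is
$$xH'+(p-1)(H+\Delta h)=s\Delta H,$$
which is (2.5).

At $s=0$ this is a linear equation of third order. It is satisfied by $h=u^2$ for every solution $u$ of (2.4), because then $H'=-4(p-1)u'^2/x$ and $H+\Delta h=4u'^2$. By property 1, restriction to $t=1$ is injective on $\mathcal H$. Its image is therefore the three dimensional space spanned by products of solutions of (2.4).

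Cauchy's theorem and the formula $K_\nu(-iz)=\frac\pi2 i^{\nu+1}(J_\nu+iY_\nu)(z)$ give
$$F_0-F_1=\frac\pi2\int_0^\omega(\xi/x)^\nu(J_\nu+iY_\nu)(\xi x)\,(\omega^2-\xi^2)^{\nu-1/2}e^{s\xi^2/2}\,d\xi .$$
Let $h_{11}$ and $h_{12}$ be the real and imaginary parts. The claims about $h_{11}$ follow from the power series of $J_\nu$. The claim about $h_{12}$ follows from
$$x^{p-1}\partial_x\big[(\xi/x)^\nu Y_\nu(\xi x)\big]=-(\xi x)^{\nu+1}Y_{\nu+1}(\xi x),$$
which tends to a positive constant as $x\to0$.

A solution of (2.4) that is not regular at $0$ has exact order $x^{2-p}$ there, or $\log(1/x)$ if $p=2$. The same is true of $h_{12}$. Comparing orders of growth, we get $h_{11}(\cdot,1)=u_1^2$ with $u_1$ regular and $u_1(0)>0$, and $h_{12}(\cdot,1)=u_1u_2$ with $u_2$ singular.

Let $h_{22}\in\mathcal H$ restrict to $u_2^2$. It is a linear combination of $h_{11}$, $h_{12}$ and $F_0$. Since $z^{\nu+1}K_{\nu+1}(z)$ is bounded on $(0,\infty)$, $x^{p-1}F_0'$ is bounded for $s\ge1-t_1$. This proves property 3. □

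Let $\mathcal C\subset\mathcal H$ be the open convex cone of elements $\sum\gamma_{ij}h_{ij}$ with $(\gamma_{ij})$ symmetric and positive definite, where $h_{21}=h_{12}$. Its boundary consists of the nonnegative multiples of
$$g_\beta=\cos^2\!\beta\;h_{11}+2\cos\beta\sin\beta\;h_{12}+\sin^2\!\beta\;h_{22},\qquad\beta\in\mathbb R/\pi\mathbb Z .$$
Every real solution of (2.4) has arbitrarily large zeros, so the nonzero vector $(u_1(x),u_2(x))$ meets every line through the origin. Hence $h\in\mathcal C$ if and only if $h(\cdot,1)>0$ on $\mathcal I$. In particular $h_0\in\mathcal C$.

LEMMA 2.2. *At each point of $\mathcal I\times[0,1]$ the map $h\mapsto(h,h',\Delta h)$ is an isomorphism from $\mathcal H$ onto $\mathbb R^3$. Let $V_{x,t}\in\mathcal H$ be the element sent to $(0,0,1)$ at $(x,t)$. If $p\ge2$, then $\kappa(x,t)=-(\Delta V_{x,t})'(x,t)$ is bounded below by a positive constant on $(0,1]\times[0,1]$.*

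PROOF. The case $p=1$ is immediate. Let $p\ge2$ and $s>0$, and write the left side of (2.5) as $\mathcal LB$. Since $\omega^2<p$, the number $\alpha=2p-2-\omega^2$ is positive. The function $v=\alpha^{-1}+e^{-x}$ satisfies
$$\mathcal Lv\le(1+x)e^{-x}-1\le0.$$
For $h\in\mathcal H$ put $\Xi=x^{p-1}e^{-x^2/2s}(B'v-Bv')$. Then
$$s\,\Xi'=x^{p-1}e^{-x^2/2s}(v\,\mathcal LB-B\,\mathcal Lv).$$

Suppose that $h=h'=0$, $B\ge0$ and $\Xi>0$ at some point. To the right of it, as long as $\Xi>0$, the ratio $B/v$ increases. So $B\ge0$, and hence $h'\ge0$ and $h\ge0$. By (2.5), $\mathcal LB\ge0$, and therefore $\Xi'\ge0$. Thus $\Xi$ stays above its initial value. This is impossible, since $\Xi\to0$ at infinity by Lemma 2.1.

We have shown that $h=h'=0$ and $B\ge0$ imply $B'\le Bv'/v$. If $h=h'=B=0$, we apply this to $\pm h$ and get $B'=0$. Uniqueness for (2.5) gives $h(\cdot,t)\equiv0$, and property 1 gives $h=0$. So the map is an isomorphism. Taking $h=V_{x,t}$ gives $\kappa\ge-v'/v$.

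For $s=0$ the isomorphism follows from uniqueness for the third order equation, and the bound follows by continuity. □

The next lemma is the central step.

LEMMA 2.3. *If $t<1$, then $V_{x,t}\in\mathcal C$.*

PROOF. For $p=1$ we have
$$V_{x,t}(y,1)=\omega^{-2}\big[1-e^{-(1-t)\omega^2/2}\cos\omega(y-x)\big]>0.$$

Let $p\ge2$, and fix $(\bar x,\bar t)$ with $\bar t<1$. Since $h_{11}'=O(x)$, Lemma 2.2 gives $x_*<\min(\bar x,x_0)$ such that $\kappa+h_{11}'/h_{11}>0$ at $x_*$ for all $t$. Take a smooth $\chi\ge0$ supported in $(0,x_0)$ with $\chi(x_*)=1$. For $\varepsilon>0$ let
$$\zeta_x=\chi(x)h_{11}+\varepsilon h_0\in\mathcal C .$$

At the point $(x,t)$ write $Ph=(h,h')(x,t)$. The kernel of $P$ is spanned by $V=V_{x,t}$. Put $P\zeta_x=(z_0,z_1)$, so that $z_0>0$, and define
$$\lambda(x,t)=\tfrac12(\kappa+z_1/z_0).$$
Choose $\varepsilon$ so small that $\lambda(x_*,t)>0$ for all $t$. By property 1, the coordinates of $V_{x,t}$ are $O(x^{p-1})$ at infinity, and $\kappa$ and $h_0'/h_0$ are bounded there. So $\lambda$ is bounded on $[x_*,\infty)\times[0,1]$. The solution of $dx/dt=\lambda$ starting from $(\bar x,\bar t)$ therefore exists up to $t=1$ and stays to the right of $x_*$.

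Regard $V$ as a function of $(x,t)$ with values in $\mathcal H$. Differentiating the identity $PV=0$ and using (2.1), we obtain
$$P\,\partial_xV=(0,-1),\qquad P\,\partial_tV=(-\tfrac12,\tfrac12\kappa).$$
Hence $P$ annihilates $\partial_tV+\lambda\,\partial_xV+\zeta_x/(2z_0)$. Along the curve we thus have
$$\frac{dV}{dt}=\mu V-\frac{\zeta_x}{2z_0}$$
for a continuous scalar function $\mu$.

Solving this linear equation expresses $V_{\bar x,\bar t}$ as a positive multiple of $V_{x(1),1}$ plus an integral of elements of $\mathcal C$. Now $V_{x(1),1}$ lies in $\overline{\mathcal C}$, because it restricts to the square of a solution of (2.4) vanishing at $x(1)$. So $V_{\bar x,\bar t}\in\mathcal C$. □

LEMMA 2.4. *There is a smooth real function $\Theta(x,t,q)$ on $\mathcal I\times[0,1)\times\mathbb R$ such that $\beta=\Theta(x,t,q)$ is the unique solution modulo $\pi$ of*
$$g_\beta(x,t)>0,\qquad g_\beta'(x,t)=q\,g_\beta(x,t).$$
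*The following statements hold for each $t_1<1$.*

1. *$\Theta_q>0$, and $\Theta$ extends continuously to $q\in[-\infty,\infty]$.*
2. *For each $x_*>0$ there is $L$ such that $|\Delta g_\beta|\le L(|g_\beta|+|g_\beta'|)$ for all $\beta$, $t\le t_1$ and $x\ge x_*$. If $p=1$ this holds for all $x$.*
3. *If $p\ge2$, then $\Theta(x,t,h_{11}'/h_{11})=0$ for $x\le x_0$. Uniformly in $t\le t_1$, as $x\to0$ we have $\sup_q\Theta\to0$, and also $\Theta\to0$ whenever $q=O(x)$.*

PROOF. By Lemma 2.3, every line parallel to $V_{x,t}$ meets $\partial\mathcal C$ exactly once. Away from the vertex the intersection is transversal, since the tangent planes of $\partial\mathcal C$ miss $\mathcal C$. So $\beta\mapsto Pg_\beta/|Pg_\beta|$ is a diffeomorphism from $\mathbb R/\pi\mathbb Z$ onto the unit circle, and it depends smoothly on $(x,t)$.

Its orientation is the sign of $g_\beta\,\partial_\beta g_\beta'-g_\beta'\,\partial_\beta g_\beta$, which is constant by connectedness. At $\beta=0$ this expression equals $2(h_{11}h_{12}'-h_{11}'h_{12})$, and is positive for small $x>0$. Evaluate the inverse map at the direction of $(1,q)$, for $q\in[-\infty,\infty]$, and lift it to $\mathbb R$. This gives $\Theta$ and statement 1.

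Statement 2 holds on compact sets because $Pg_\beta\ne0$. Since $g_\beta(\cdot,1)$ is nonnegative and has arbitrarily large zeros, its coordinates satisfy $A=|Z|>0$. For $t\le t_1$ the trigonometric function in Lemma 2.1 and its derivative are then uniformly bounded away from vanishing together. This proves statement 2 for large $|x|$.

Let $p\ge2$. For $x\le x_0$ the function $\Theta(x,t,h_{11}'/h_{11})$ is a constant multiple of $\pi$. We choose the lift so that it is zero.

Fix a small $\beta>0$. By property 3 of Lemma 2.1, $x^{p-1}g_\beta'$ is bounded below by a positive constant near $x=0$. Hence $g_\beta\to-\infty$ as $x\to0$, uniformly in $t\le t_1$. For small $x$ the continuous function $\Theta(x,t,\cdot)$ therefore omits the value $\beta$. It takes the value $0$, so $0\le\sup_q\Theta\le\beta$.

Finally let $|q|\le Kx$. For $|\beta|\le K'x^p$ and small $x$ we have $g_\beta=h_{11}+O(x)>0$. By continuity from $\beta=0$, $\Theta(x,t,g_\beta'/g_\beta)=\beta$ on this range. At $\beta=\pm K'x^p$ we have $\pm g_\beta'\ge(C_1K'-C_2)x$ for small $x$, with $C_1,C_2>0$ independent of $K'$. For large $K'$ the intermediate value theorem gives $|\Theta(x,t,q)|\le K'x^p$. □

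**The phase of a marginal density.** For $0<t<1$ define
$$b(x,t)=\Theta\big(x,t,f'(x,t)/f(x,t)\big).$$
If $p\ge2$, then $f'=O(x)$, so $b$ extends continuously to $x=0$ with $b(0,t)=0$.

LEMMA 2.5.

1. *$b'$ has the sign of $\Delta f/f-\Delta g_\beta/g_\beta$, where $\beta=b(x,t)$.*
2. *$b_t=\frac12b''$ at every point where $b'=0$.*
3. *If $x\in\mathcal I$ and $W(x)\ne0$, then $b'(x,t)$ has the sign of $W(x)$ for all $t$ close to $1$.*

PROOF. If $h$ is a positive solution of (2.1) and $y=h'/h$, then
$$\Delta h/h=y'+y^2+(p-1)y/x,\qquad 2y_t=(\Delta h/h)'. \tag{2.6}$$
Put $q=f'/f$ and $\Psi(x,t,\beta)=g_\beta'/g_\beta$. Then $q=\Psi(x,t,b)$ and $\Psi_\beta>0$. The first identity in (2.6) gives
$$\Delta f/f-\Delta g_\beta/g_\beta=\Psi_\beta\,b',$$
which is statement 1.

Where $b'=0$ we have $q'=\Psi'$, $q''=\Psi''+\Psi_\beta b''$ and $q_t=\Psi_t+\Psi_\beta b_t$. Subtracting the second identity in (2.6) for $g_\beta$ from that for $f$ gives statement 2.

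For statement 3, let $h\in\mathcal H$ have the same values $(h,h',\Delta h)$ as $f$ at $(x,t)$. By Lemma 2.2 it depends continuously on $t\in(0,1]$. For $t<1$,
$$h=\frac{f(x,t)}{g_\beta(x,t)}\,g_\beta+f\,\Psi_\beta\,b'\;V_{x,t}.$$
By Lemma 2.3, $b'>0$ if and only if $h\in\mathcal C$, and $b'<0$ if and only if $h\notin\overline{\mathcal C}$.

At $t=1$ write $h=\sum\gamma_{ij}u_iu_j$. Equation (2.4) and Lagrange's identity give
$$2h\Delta h-h'^2+\omega^2h^2=4\det(\gamma_{ij})\,(u_1u_2'-u_1'u_2)^2 .$$
At $x$ the left side is $f^2W$, and $h=f>0$. So $W(x)>0$ implies $h\in\mathcal C$, and $W(x)<0$ implies $h\notin\overline{\mathcal C}$. Both conditions are open. □

Combining (2.3), Lemma 2.4 and Lemma 2.5, we get
$$b'>0\quad\text{whenever}\quad \frac{d^2}{t^2}-\frac pt>L\Big(1+\frac dt\Big), \tag{2.7}$$
on the region where statement 2 of Lemma 2.4 holds.

The number of *dips* of $W$ is the largest $k$ for which there are $k$ points of $\mathcal I$ with $W<0$, any two of them separated by a point with $W>0$.

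LEMMA 2.6. *Let $a_1,\dots,a_N$ be the nodes of $G$ in $\mathcal I$. Then $W$ has at most $N$ dips in each of the following cases:*

* (A) *$p=1$;*
* (B) *$p\ge2$ and $G\{0\}=0$;*
* (C) *$p\ge2$ and $W>0$ on some interval $(0,\varepsilon)$.*

*In the remaining case $W$ has at most $N+1$ dips.*

PROOF. The last assertion follows from case (B). Indeed, replace the atom at $0$ by a sphere whose radius tends to $0$. Then $W$ converges pointwise, and strict signs at finitely many points persist. Suppose now that we are in one of the three cases and that $W$ has $k\ge1$ dips.

Step 1: By Lemma 2.5, for some $t_1<1$ the function $b'(\cdot,t_1)$ is negative at $k$ points separated by points where it is positive. Taking extrema between these points, we find $x_1<\dots<x_{2k}$ whose values $l_i=b(x_i,t_1)$ satisfy
$$l_1>l_2<l_3>\dots>l_{2k}.$$

In case (C) we can also arrange that $l_1>0$. To see this, put $u=f(\cdot,1)^{1/2}$. For small $x>0$,
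$$\big(x^{p-1}(u'u_1-uu_1')\big)'=\tfrac14x^{p-1}uu_1W>0 .$$
So $f'/f>h_{11}'/h_{11}$ at a fixed small $x$ when $t=1$, and hence when $t$ is close to $1$. By Lemma 2.4, $b(x,t_1)>0$. We take for $x_1$ a maximum point of $b(\cdot,t_1)$ between this $x$ and the first of the $k$ points.

Let $\sigma=\min_i|l_i-l_{i+1}|$. In case (C), decrease $\sigma>0$ so that also $\sigma\le l_1$.

Step 2: We claim that for every $t_0\in(0,t_1)$ there are points $x_1<\dots<x_{2k}$ in $\overline{\mathcal I}$ with
$$(-1)^{i+1}\big(b(x_i,t_0)-l_i\big)\ge0,\qquad i=1,\dots,2k. \tag{2.8}$$
This is a form of the lap number principle [14], and we give a direct proof.

Let $K=[-R,R]$ if $p=1$, and $K=[0,R]$ otherwise. By (2.7) we can choose $R$ so large that $K$ contains the points of Step 1 and $b'>0$ at the nonzero endpoints of $K$ for $t_0\le t\le t_1$. Put
$$\mu(t)=\max_{x_1\le\dots\le x_{2k}\text{ in }K}\ \min_i\ (-1)^{i+1}\big(b(x_i,t)-l_i\big).$$
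This function is continuous, and $\mu(t_1)\ge0$.

Suppose that $\mu(t)>-\sigma/2$. The values of $b$ at an optimal choice of points then alternate strictly. Move each odd point to a maximum of $b(\cdot,t)$ between its neighbors. Then move each even point to a minimum between its neighbors. An endpoint of $K$ serves as the missing neighbor of $x_1$ and of $x_{2k}$.

The new choice is still optimal. Each point is now an interior local extremum of the appropriate type, except that $x_1$ may be $0$ when $p\ge2$. By statement 2 of Lemma 2.5, and because $b(0,\cdot)=0$ in the exceptional case, we have $(-1)^{i+1}b_t(x_i,t)\le0$ for every $i$. Hence
$$\mu(t-\tau)\ge\mu(t)-o(\tau)\quad\text{as }\tau\downarrow0 .$$
For $0<\varepsilon<\sigma/2$, the least $t\in[t_0,t_1]$ with $\mu(t)\ge-\varepsilon(t_1-t)$ must therefore be $t_0$. Letting $\varepsilon\to0$ proves (2.8).

Step 3: We describe $b(\cdot,t_0)$ for small $t_0$. If $p\ge2$, use Lemma 2.4 to choose $x_*\le x_0$, smaller than every $a_j/2$, such that $\Theta<\sigma$ for $x\le x_*$ and $t\le t_1$.

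Let $U_j=[a_j-\varepsilon,a_j+\varepsilon]$. Take $\varepsilon$ so small that $3\varepsilon$ is less than every distance between nodes, that the $U_j$ lie to the right of $x_*$ when $p\ge2$, and that
$$|\Theta(x,t,q)-\Theta(y,t,q)|<\sigma\qquad(x,y\in U_j,\ t\le t_1,\ q\in\mathbb R).$$
For small $t_0$ the following three facts hold.

(a) By (2.7), $b'>0$ outside the $U_j$, provided that $x\ge x_*$ when $p\ge2$.

(b) If $x<y$ both lie in $U_j$, then $b(y,t_0)-b(x,t_0)<\sigma$. Since $\Theta_q>0$, it suffices to show that $f'/f$ decreases on $U_j$. We have
$$(f'/f)'=t^{-2}\operatorname{Var}(\theta_1\mid xe_1)-t^{-1}.$$
For $x\in U_j$, the posterior mass outside the atom or sphere through $a_je_1$ is exponentially small in $1/t$. On that sphere, when $p\ge2$, the variable $z=a_j-\theta_1$ has density proportional to $e^{-xz/t}\{z(2a_j-z)\}^{(p-3)/2}$ on $(0,2a_j)$. So the variance is $O(t^2)$, and the derivative is negative.

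(c) If $p\ge2$, then $b<\sigma$ on $[0,x_*]$. In case (B) we also have $b\ge0$ there. Indeed, (2.3) gives $\Delta f>0$ on this interval, so $f'\ge0\ge h_{11}'$, and Lemma 2.4 applies.

By (2.8), $b(\cdot,t_0)$ falls by at least $\sigma$ across each of the $k$ intervals $[x_{2i-1},x_{2i}]$. It rises by at least $\sigma$ between consecutive intervals.

Each of these intervals meets some $U_j$. In cases (A) and (B) this follows from (a) and (c). In case (C) we have $b(x_1,t_0)\ge\sigma$, so $x_1>x_*$ and (a) applies. By (b), no two of the intervals meet the same $U_j$. Hence $k\le N$. □

**The oscillation theorem.** We use two classical forms of Descartes' rule ([16], Part V, Chapter 1). First, the Laplace transform of a nonzero continuous function with $S$ changes of sign has at most $S$ real zeros in its open interval of convergence. Second, a nonzero entire power series whose coefficients have $S$ changes of sign has at most $S$ positive zeros. In both statements zeros are counted with multiplicity.

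THEOREM 2.7. *Let $G$ have $n$ nodes, and let it be spherically symmetric if $p\ge2$. For every $c\in(0,p)$, the function $R_G-c$ has at most $2n$ real zeros, counted with multiplicity.*

PROOF. Let $S$ be the number of changes of sign of $W$ on $\mathcal I$. If $p=1$, Lemma 2.6 gives $S\le2n$. By (2.2), $e^{a^2/2}(R_G(a)-c)$ is a positive multiple of $\int e^{ax}W(x)e^{-x^2/2}dx$, and the first rule applies.

Let $p\ge2$. In cases (B) and (C) we have $S\le2N\le n$. In the remaining case $W$ is negative immediately to the right of $0$, so $S\le2N+1=n$. The Poisson mixture representation of the noncentral $\chi^2$ law gives
$$e^{a^2/2}\big(R_G(a)-c\big)=\sum_{j\ge0}C_jM(j)a^{2j},\qquad M(z)=\int_0^\infty W(x)\,x^{2z+p-1}e^{-x^2/2}dx,$$
with all $C_j>0$. By the first rule, in the variable $\log x$, $M$ has at most $S$ zeros in $[0,\infty)$.

Let $l$ be the first nonnegative integer with $M(l)\ne0$. The sequence $M(l),M(l+1),\dots$ has at most $S-l$ changes of sign. By the second rule, $R_G-c$ has at most $2l+2(S-l)\le2n$ real zeros. □

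The bound is attained, for example when $p=1$ and the atoms are far apart.

## 3. Application to minimax estimation

We recall the classical facts that we need; see [8, 13]. Let $r(G)$ be the Bayes risk and $f_G$ the marginal density of $X$. Then
$$r(G)=p-\int_{\mathbb R^p}\frac{|\nabla f_G|^2}{f_G}. \tag{3.1}$$
A least favorable prior on the ball exists. A prior $G$ on the ball is least favorable if and only if
$$R(\delta_G,\theta)\le r(G)\quad\text{for all }|\theta|\le m. \tag{3.2}$$
In that case $\delta_G$ is minimax, and equality holds on the support of $G$.

A minimax estimator is Bayes for every least favorable prior, and $\delta_G(x)=x+\nabla\log f_G(x)$ determines $G$. So $G_m$ is unique, and hence symmetric. It has finitely many nodes, because $R_G$ is analytic and tends to infinity.

Weak convergence of priors with uniformly bounded supports implies locally uniform convergence of $R_G$ and all its derivatives. By (3.2) and uniqueness, $G_m$ is therefore weakly continuous in $m$.

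**The parameter space is a ball of radius $m$.** The next theorem replaces the infinitely many inequalities (3.2) by one.

THEOREM 3.1. *Let $p\ge1$ and $m>0$. Let $G$ be a spherically symmetric prior whose set $S$ of nodes lies in $[-m,m]$ and has $n$ elements. Then $G$ is least favorable under squared error loss if and only if the following conditions hold.*

1. *$\pm m\in S$.*
2. *$R_G$ is constant on $S$, and $R_G'=0$ on $S^\circ=S\setminus\{\pm m\}$.*
3. *$R_G(0)\le R_G(m)$ if $n$ is even, and $R_G''(0)\le0$ if $n$ is odd.*

*In that case*
$$R_G(a)-\rho_p(m)=(a^2-m^2)\,\Lambda(a)\prod_{a_i\in S^\circ}(a-a_i)^2, \tag{3.3}$$
*where $\Lambda$ is even and analytic, is positive for all real $a\ne0$, and vanishes to order at most two at $0$.*

PROOF. Let $G$ be least favorable. By (3.2), each node in $(-m,m)$ is at least a double zero of $R_G-r(G)$. There is also a zero in $[m,\infty)$, since $R_G\to\infty$. If $\pm m\notin S$, this gives more than $2n$ zeros, contrary to Theorem 2.7. So condition 1 holds. Conditions 2 and 3 follow directly from (3.2).

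Conversely, assume the three conditions. The constant in condition 2 is $c=r(G)$. It is positive because $G$ is not a point mass, and it is less than $p$ by (3.1). Define $\Lambda$ by (3.3), with $c$ in place of $\rho_p(m)$. Then $\Lambda$ is even, analytic and positive for large $|a|$. The other factors account for $2n-2$ zeros. By Theorem 2.7, $\Lambda$ has at most two real zeros, counted with multiplicity.

Condition 3 says that $\Lambda(0)\ge0$. If $\Lambda(0)=0$, this zero is double and there is no other. If $\Lambda(0)>0$, the number of zeros in $(0,\infty)$ is even and at most one, so there are none. Thus $\Lambda>0$ away from the origin, and (3.2) follows. □

In particular, the minimax estimator attains its maximum risk only on the support of $G_m$ and possibly at the centre. Moreover,
$$R_{G_m}'(m)>0,\qquad R_{G_m}''(a_i)<0\quad\text{at every node with }0<a_i<m. \tag{3.4}$$

A symmetric prior with $n$ nodes, including $\pm m$, is described by a vector $y\in\mathbb R^{n-2}$. Its entries are the radii in $(0,m)$ and all but one of the masses $w_i$ of the spheres. When $n$ is odd, the origin counts as a sphere of fixed radius $0$.

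LEMMA 3.2. *The functions $R_G(a)$ and $r(G)$ are real analytic in $(a,y,m)$. Condition 2 of Theorem 3.1 is the system $\nabla_y\,r(G)=0$. For every $m$, the Hessian of $r(G)$ in $y$ is negative definite at $G_m$.*

PROOF. Up to a constant, the sphere of radius $a_i$ contributes
$$w_i\,e^{-(x^2+a_i^2)/2}(a_ix)^{-\nu}I_\nu(a_ix)$$
to $f_G(xe_1)$, where $\nu=p/2-1$. In $|\arg z|\le\pi/4$, $z^{-\nu}I_\nu(z)$ is asymptotic to a constant times $z^{-(p-1)/2}e^z$. So for complex parameters near the given real ones, the outermost sphere dominates for large $x$. Hence $f_G$ has no zero for $x\ge0$, and $\delta_G$ remains bounded. The integral defining $R_G(a)$ is therefore holomorphic in the parameters, and so is $r(G)=\sum w_iR_G(a_i)$.

Let a dot denote differentiation along a straight line in $y$. Differentiating (3.1) and integrating by parts gives
$$\dot r=\sum_i\dot w_iR_G(a_i)+\sum_iw_i\dot a_iR_G'(a_i),\qquad\sum_i\dot w_i=0 .$$
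This identifies the system. At a solution, a second differentiation gives
$$\ddot r=-2\int f_G\,\big|\nabla(\dot f_G/f_G)\big|^2+\sum_iw_i\dot a_i^2R_G''(a_i).$$
By (3.4), this is negative at $G_m$ unless all $\dot a_i=0$ and $\dot f_G/f_G$ is constant. Since $\int\dot f_G=0$, that constant is zero, and then all $\dot w_i=0$. □

THEOREM 3.3. *Let $p\ge1$, and let $n(m)$ be the number of nodes of $G_m$.*

1. *Fix $m_0>0$. For $m$ close to $m_0$, the prior $G_m$ has exactly one node near each nonzero node of $G_{m_0}$. If $n(m_0)$ is even, its only other possible node is $0$. If $n(m_0)$ is odd, its other nodes are either $0$ alone or a single pair $\pm a$ close to $0$. In particular, $n(m)$ equals $n(m_0)$ or $n(m_0)+1$.*
2. *The set $T$ of discontinuities of $n(\cdot)$ has finitely many points in each bounded interval. Outside $T$, the radii, the masses and $\rho_p(m)$ are real analytic functions of $m$.*
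3. *$n(m)=2$ for small $m$, and $n(m)\to\infty$ as $m\to\infty$. Every integer $n\ge2$ is the value of $n(m)$ on some open interval.*

PROOF. Step 1: Write $D_m=R_{G_m}-\rho_p(m)$. As $m\to m_0$, $D_m\to D_{m_0}$ locally uniformly, with all derivatives. By (3.3), the nodes of $G_m$ lie near those of $G_{m_0}$ or near $0$. By weak continuity, at least one lies near each node of $G_{m_0}$. Near a nonzero node there is at most one, because (3.4) shows that $D_m$ is strictly monotone or strictly concave there.

By (3.3), $D_{m_0}$ vanishes at $0$ to order at most two if $n(m_0)$ is even, and at most four if it is odd. By Rolle's theorem, $D_m$ has at most that many zeros near $0$. Each node there is at least a double zero. So there is at most one such node in the even case, and there are at most two in the odd case. Symmetry now gives statement 1.

Step 2: By Lemma 3.2 and the implicit function theorem, the system for $n(m_0)$ nodes has a locally unique solution $y(m)$ through $G_{m_0}$, analytic in $m$. For the corresponding prior $G$, put
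$$\psi(m)=\begin{cases}R_G(0)-R_G(m)&\text{if }n(m_0)\text{ is even},\\ R_G''(0)&\text{if }n(m_0)\text{ is odd}.\end{cases}$$
If $\psi(m)\le0$, then $G=G_m$ by Theorem 3.1. Conversely, suppose that $m$ is close to $m_0$ and $n(m)=n(m_0)$. By Step 1 the parameters of $G_m$ are close to $y(m_0)$. They solve the system, so they equal $y(m)$, and $\psi(m)\le0$.

Thus, near $m_0$, $n(m)=n(m_0)$ exactly when $\psi(m)\le0$. Since $\psi$ is analytic, $n(\cdot)$ is constant on an open interval on each side of $m_0$. So $T$ has no accumulation point in $(0,\infty)$. If $m_0\notin T$, then $G_m$ is given by $y(m)$ near $m_0$.

Step 3: For the uniform prior on the sphere of radius $m$ we have $|\delta_G(x)|\le m^2|x|$. Hence $R_G(0)=O(m^4)$ and $R_G(m)=m^2+O(m^3)$. Theorem 3.1 gives $n(m)=2$ for small $m$. This also completes the proof of statement 2.

Under $G_m$ the density of $|X|$ is at most $\int|\nabla f_{G_m}|$. By (3.1) and the Cauchy–Schwarz inequality, this is at most $(p-\rho_p(m))^{1/2}$. Some sphere has mass at least $1/n(m)$, and $P(|X-\theta|\le\sqrt{2p})\ge\frac12$. Therefore
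$$\frac1{2n(m)}\le2\sqrt{2p}\,\big(p-\rho_p(m)\big)^{1/2}.$$
Since $\rho_p(m)\to p$ by [3], we get $n(m)\to\infty$. By statement 1, the values of $n(\cdot)$ on adjacent components of $(0,\infty)\setminus T$ differ by at most one. So no integer is skipped. □

**The parameter space is a cube.** Now let $X_i$ be independent $N(\theta_i,1)$ variables with $|\theta_i|\le m$, where $i$ ranges over a finite or countable set. As in [19], take the loss
$$\sum_i\lambda_i(\delta_i-\theta_i)^2,\qquad\lambda_i>0,\quad\sum_i\lambda_i<\infty .$$
The standard product argument (see [5]) carries the results for $p=1$ over to this problem.

COROLLARY 3.4. *Let $G$ be the unique symmetric prior on $[-m,m]$ with finite support that satisfies conditions 1–3 of Theorem 3.1. Then $(\delta_G(X_1),\delta_G(X_2),\dots)$ is exactly minimax, with maximum risk $R_G(m)\sum_i\lambda_i$. If there are finitely many coordinates, the unique least favorable prior is the product of copies of $G$. Its number of atoms changes only at the points of the set $T$ for $p=1$, and atoms appear, disappear, split or merge only on the hyperplanes $\theta_i=0$.*

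PROOF. Under the product prior, the posterior mean of $\theta_i$ is $\delta_G(X_i)$. The stated estimator is therefore Bayes, with Bayes risk $R_G(m)\sum_i\lambda_i$. By Theorem 3.1, its risk $\sum_i\lambda_iR_G(\theta_i)$ never exceeds this value. So it is minimax, and the product prior is least favorable.

In finite dimension, any least favorable prior has this same posterior mean. It therefore has the same marginal density and equals the product prior. The last assertion follows from Theorem 3.3. □
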